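# Negative Sampling Learns Self-Correctable Policies from Demonstrations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Xu and Ma (2020) showed that a value function that decreases away from the demonstrations induces a self-correcting policy. They left open whether negative sampling can learn such a policy, and how to draw negative samples when states have no useful geometry. We answer both questions for simulators with reversible moves. We assume only that the function class contains some $V^\star$ whose Gibbs weights cover the expert's moves up to a factor $C$, which may be large. For linear classes of norm $B$, a polynomial-time algorithm turns $n$ state-only demonstrations of length $T$ into a policy that uses $O(L)$ simulator steps and fails with probability $O(CT^2/L+B^2/n)$. The first term is optimal up to a constant, even if $V^\star$ is known. The second is optimal up to logarithmic factors. If the class contains the true optimal value function in place of a conservative one, learning can require exponentially many simulator calls.

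## 1 Introduction

Demonstrations are often the only practical source of information in tasks with sparse rewards. They occupy a small part of the state space, so a learner must also decide what to do everywhere else.

Luo, Xu and Ma (2020) proposed making this decision through the value function. If unseen states receive low values, a policy that prefers high values returns to the demonstrations. Their algorithm, VINS, pushes values down at Gaussian perturbations of the demonstrated states. Their theorem assumes that the resulting function is uniformly close to the expert's value minus a multiple of the distance to the demonstrations. It does not show that training produces such a function. They also note that Gaussian perturbations may be unsuitable for images.

We give a negative sampling algorithm with an end-to-end guarantee and no metric on states. Informally, we call $V^\star$ conservative if the distribution proportional to $e^{V^\star}$ covers the expert's visits up to a bounded factor. It may put 99% of its mass on states that the expert never visits. It may also misjudge every step of every demonstration by a constant factor, so it need not describe any good step-by-step imitator.

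The main idea concerns where to draw the samples. Along a demonstration, the failure probability of the learner's current policy eventually falls to zero. We choose a step where it falls and take the lower-valued endpoint as the positive sample. The negative sample is the state where the policy ends up when started there. We prove that, whenever the policy often fails, $V^\star$ separates such pairs by a larger average margin than the current function does (Lemma 4.5). A perceptron argument then bounds the number of failures.

Section 4 states the guarantee, and Section 5 gives the algorithm. Section 6 applies it to discrete environments, continuous motion planning and search with irreversible dynamics, and states the lower bounds.

The contributions are: 1) a reduction from learning self-correctable policies to online linear optimization, under a one-sided assumption that allows large misspecification; 2) a polynomial-time algorithm for linear classes, with optimal test-time cost and a nearly optimal number of demonstrations; and 3) exponential lower bounds when either conservatism or reversibility is dropped.

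## 2 Related Work

**Imitation learning.** Behavioral cloning suffers from compounding errors (Ross and Bagnell, 2010). DAgger reduces imitation to online learning by querying the expert (Ross et al., 2011), whereas our reduction makes no such queries. Likelihood training works well when the expert's policy is realizable (Foster et al., 2024; Chen et al., 2025), but amplifies misspecification with the horizon (Rohatgi et al., 2025a). Sun et al. (2019) learn from states alone under realizability and Bellman completeness conditions. Viano et al. (2026) show that value realizability does not suffice for offline imitation. Theorem 6.3 below shows that it can be insufficient even with a simulator. We assume neither policy realizability nor completeness. We do use a simulator, so the non-interactive lower bounds of Simchowitz et al. (2025) do not apply.

**Value-guided random walks.** The closest earlier result is that of Rohatgi et al. (2025b). Building on Sinclair and Jerrum (1989), they show that a backtracking walk on a tree tolerates constant-factor errors in a given value function. Their walk samples from a target distribution, which is stronger than reaching a goal. We take from them the idea of using a reversible walk to tolerate errors. Our contribution is to learn the guiding function efficiently, on general state spaces and from an arbitrary expert. The proof treats demonstrations as a flow, as in electrical network arguments (Doyle and Snell, 1984). Like Liu et al. (2024), it uses time averaging in place of mixing.

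**Negative sampling.** Comparing a data point with the end of a chain started there is contrastive divergence (Hinton, 2002). Glaser et al. (2024) analyze it for well-specified exponential families under a contraction condition on the chain. Our analysis needs neither condition because of how the data point is selected. Using rollouts to locate the difficult step of a trajectory is a known heuristic (Salimans and Chen, 2018; Setlur et al., 2024).

## 3 Problem Setup and Challenges

Let $\mathcal S$ be a measurable state space with a goal set $\mathcal G$. A random goal can be included in the state. A demonstration is a random sequence $(s_0,\dots,s_\tau)$ with $\tau\le T$ and $s_\tau\in\mathcal G$. The expert may be stochastic, suboptimal and non-Markovian. We receive $n$ independent demonstrations and must reach $\mathcal G$ from a fresh initial state distributed as $s_0$.

We access the dynamics through a *proposal kernel* $Q(s,ds')$, the law of the next state after a random action from $s$. A simulator lets us draw from $Q(s,\cdot)$ at any state we have seen, including demonstrated states, and test membership in $\mathcal G$. We know nothing else about $\mathcal S$ or $Q$.

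Two difficulties prevent us from simply fitting a density to the demonstrations.

**The normalizing constant is unavailable.** Whether $V$ is low away from the demonstrations depends on a sum of $e^V$ over an unknown and exponentially large set. A Markov chain may need exponential time to explore this set.

**Likelihood can prefer the wrong function.** Consider a path with $2k$ states, with $k\ge4$ even and the goal at the far end. By moving back and forth, the expert visits each of the first $k$ states three times and each remaining state once. Let $\bar\rho$ be the distribution of its visits. The uniform distribution covers $\bar\rho$ within a factor $3/2$, and the KL divergence from $\bar\rho$ to it is $\frac34\log\frac32-\frac14\log2>\frac18$.

Now let $V'$ equal $\log\bar\rho$, lowered by $k/4$ at the state before the goal. The divergence from $\bar\rho$ to the distribution proportional to $e^{V'}$ is at most $1/16$. Exact likelihood therefore prefers $V'$ to the constant function. Yet a Metropolis walk guided by $V'$ needs expected time at least $e^{k/4}$ to reach the goal.

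## 4 Theoretical Motivations

As in VINS, the policy proposes a random action and evaluates the predicted next state. It accepts the proposal by the rule of Metropolis et al. (1953).

> **Algorithm 1: Policy induced by $V$, with budget $L\ge1$**
>
> Repeat the following at the current state $s$.
> 1. Stop with probability $1/(L+1)$.
> 2. Draw $s'\sim Q(s,\cdot)$.
> 3. Move to $s'$ with probability $\min\{1,e^{V(s')-V(s)}\}$. Otherwise stay at $s$.

A *rollout* is one run of Algorithm 1. It uses $L$ draws in expectation. Rollouts in the simulator continue through goal states. Let $u_V(s)$ be the probability that a rollout from $s$ never visits $\mathcal G$, and define
$$\operatorname{fail}(V)=\mathbb E\,[u_V(s_0)^2].$$
This is the failure probability when we simulate two rollouts and execute a successful one. A single rollout, executed as it is generated, fails with probability at most $\sqrt{\operatorname{fail}(V)}$.

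Our first assumption takes the place of local correctability. It says that proposed moves can be taken back.

**Assumption 4.1 (Reversible proposals).** There is a finite measure $m$ such that $m(ds)Q(s,ds')$ is symmetric in $(s,s')$.

The learner does not need to know $m$, and $Q$ need not mix. The second assumption expresses conservative extrapolation without a distance.

**Assumption 4.2 (A $C$-conservative function).** There are a bounded function $V^\star$ and a set $\mathcal E$ of demonstrations with probability at least $1-\varepsilon$ such that the measure of expert moves
$$F=\frac1T\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t<\tau}\delta_{(s_t,s_{t+1})}\Big]$$
satisfies
$$F(ds,ds')\le C\min\{e^{V^\star(s)},e^{V^\star(s')}\}\,m(ds)Q(s,ds'),\qquad \int e^{V^\star}dm\le1. \tag{4.1}$$

The first inequality makes $V^\star$ high where the expert goes. The second limits how high it can be elsewhere. Additive constants in $V^\star$ can be absorbed into $m$. The set $\mathcal E$ allows a fraction $\varepsilon$ of arbitrary demonstrations. Section 6 evaluates $C$ in examples.

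Finally, we need a rule for updating a function from a positive sample $x$ and a negative sample $\tilde x$.

**Assumption 4.3 (Online updates).** Given any sequence of pairs $(x_k,\tilde x_k)$, an update rule chooses $V^{(k)}$ from the first $k-1$ pairs so that, for every $M$,
$$\sum_{k\le M}\Big[(V^\star-V^{(k)})(x_k)-(V^\star-V^{(k)})(\tilde x_k)\Big]\le\Gamma+\frac M2. \tag{4.2}$$
Each of $V^\star,V^{(1)},V^{(2)},\dots$ satisfies $\sup V-\inf V\le R$, where $R\ge1$.

Section 5 gives such rules for linear and finite classes containing $V^\star$.

**Theorem 4.4.** *Under Assumptions 4.1–4.3, Algorithm 2 with $n$ demonstrations and $J$ rollouts per estimate returns a function $\widehat V$ with*
$$\mathbb E\operatorname{fail}(\widehat V)\le\frac{48\,CT^2}{L}+\frac\Gamma n+4R\varepsilon+\frac{6RT}{\sqrt J}.$$
*Training uses at most $n(TJ+1)L$ draws from $Q$ in expectation.*

The factor $C$ enters once, as a multiplier on the running time. It does not compound over the horizon, create an error floor, or increase the number of demonstrations.

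The proof is in Appendix A. Its main step is the following inequality, which holds however far $V$ is from $V^\star$.

**Lemma 4.5.** *Suppose Assumptions 4.1 and 4.2 hold, and let $V$ be any bounded function. Define*
$$\Delta(x)=\mathbb E\big[(V^\star-V)(x)-(V^\star-V)(\tilde x)\big],$$
*where $\tilde x$ is the last state of a rollout guided by $V$ from $x$. Let $b_t=s_t$ if $V(s_t)\le V(s_{t+1})$, and $b_t=s_{t+1}$ otherwise. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t<\tau}\big(u_V(s_t)-u_V(s_{t+1})\big)^2e^{-\Delta(b_t)}\Big]\le\frac{6CT}{L}.$$

Along a demonstration, $u_V$ falls to zero in at most $T$ steps, so its squared increments sum to at least $u_V(s_0)^2/T$. If the policy often fails and $L\gg CT^2$, the lemma forces $\Delta(b_t)$ to be large where $u_V$ falls. The learner cannot observe $\Delta$, but it can estimate $u_V$.

**Discussion: would the true value function serve equally well?** The optimal value function can be high on routes that the expert never takes, and the demonstrations may reveal nothing about how to finish those routes. A conservative function assigns them a limited total weight. Theorem 6.3 shows that this difference can have an exponential cost.

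## 5 Main Approach

**Choosing the samples.** Each round draws a random threshold and finds the first step at which the estimated failure probability drops below it.

> **Algorithm 2: Negative sampling where the failure probability falls**
>
> For $i=1,\dots,n$:
> 1. Let $V_i$ be the current function and $(s_0,\dots,s_\tau)$ the $i$-th demonstration. All rollouts in this round use $V_i$.
> 2. For $t<\tau$, let $\hat u_t$ be the fraction of $J$ independent rollouts from $s_t$ that miss $\mathcal G$. Set $\hat u_\tau=0$.
> 3. Draw $\xi\in[0,1]$ with density $2\xi$. If $\hat u_0\le\xi$, go to the next round.
> 4. Let $t$ be the first index with $\hat u_{t+1}\le\xi$. Set $x=s_t$ if $V_i(s_t)\le V_i(s_{t+1})$, and $x=s_{t+1}$ otherwise.
> 5. Let $\tilde x$ be the last state of a fresh rollout from $x$. Give $(x,\tilde x)$ to the update rule.
>
> Return $\widehat V=V_i$ for a uniformly random $i$.

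**Linear classes.** Suppose $V^\star=\langle w^\star,\phi(\cdot)\rangle$, where $\|\phi\|_2\le1$, $\|w^\star\|_2\le B$ and $B\ge1$. Start at $w=0$ and use the perceptron update
$$w\leftarrow\operatorname{Proj}_{\|w\|_2\le B}\Big(w+\tfrac14\big(\phi(x)-\phi(\tilde x)\big)\Big).$$
With $g_k=\phi(x_k)-\phi(\tilde x_k)$, we have
$$\|w_{k+1}-w^\star\|^2\le\|w_k-w^\star\|^2-\tfrac12\langle w^\star-w_k,g_k\rangle+\tfrac14.$$
Summing gives Assumption 4.3 with $\Gamma=2B^2$ and $R=2B$. Substituting into Theorem 4.4 gives the following.

**Corollary 5.1.** *Suppose Assumptions 4.1 and 4.2 hold with such a linear $V^\star$ and $\varepsilon=0$. For $\beta\in(0,1)$, take*
$$n=\lceil6B^2/\beta\rceil,\qquad L=\lceil144\,CT^2/\beta\rceil,\qquad J=\lceil(36BT/\beta)^2\rceil.$$
*Then $\mathbb E\operatorname{fail}(\widehat V)\le\beta$. For $C\ge1$, training uses $O(CB^4T^5/\beta^4)$ simulator draws, feature evaluations and vector operations in expectation.*

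No optimization oracle or partition function is used. The guarantee holds even when sampling from $e^{V^\star}m$ is computationally intractable.

**General classes.** Suppose $V^\star$ belongs to a finite class $\mathcal V$ of functions with $\sup V-\inf V\le R$. Run exponential weights with gains $V(x)-V(\tilde x)\in[-R,R]$, and use the weighted average of the functions. At rate $\eta$, the regret after $M$ updates is at most $\eta^{-1}\log|\mathcal V|+\eta MR^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Taking $\eta=R^{-2}$ gives $\Gamma=R^2\log|\mathcal V|$.

An infinite class can be replaced by a sup-norm net of radius one, which multiplies $C$ by at most $e^2$. For these general classes we claim sample efficiency only.

## 6 Applications and Lower Bounds

Write $\rho(s)$ for the expected number of visits to $s$ in a demonstration, divided by $T$. In continuous spaces, $\rho$ denotes the corresponding density. Proofs for this section are in Appendix B.

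**(a) Discrete environments with arbitrary observations.** Consider a finite deterministic MDP with $A$ actions. Call two distinct states *neighbors* if each can be reached from the other by one action. Suppose the expert moves only between neighbors. Other transitions may be irreversible.

Let $Q$ propose each neighbor with probability $1/A$ and stay put otherwise. One draw costs at most $2A$ calls to the dynamics. Assume
$$\rho(s)\le K\,\frac{e^{V^\star(s)}}{\sum_{s'}e^{V^\star(s')}}\qquad\text{for all }s. \tag{6.1}$$
This condition concerns single-state marginals only. States may be images, provided that they determine the dynamics.

**(b) Continuous motion planning.** A robot can move along any segment in a bounded free space $\Omega\subset\mathbb R^d$. A demonstration has $H+1$ waypoints, with consecutive waypoints within $\sigma$ in sup-norm. Suppose the sup-norm ball of radius $2\sigma$ about each waypoint lies in $\Omega$, and the ball of radius $\sigma$ about the last lies in $\mathcal G$.

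Add independent uniform noise on $[-\sigma,\sigma]^d$ to every waypoint, and also to the test start. Move between consecutive perturbed waypoints one coordinate at a time, so that $T=dH$. Let $Q$ add uniform noise on $[-3\sigma,3\sigma]$ to a random coordinate, staying put if the segment leaves $\Omega$. Assume (6.1) for the perturbed demonstrations, with an integral over $\Omega$ in place of the sum. The original demonstrations may lie on a set of any dimension.

**(c) Irreversible dynamics.** Any deterministic simulator can be made reversible by taking action histories as states. Suppose each demonstration records exactly $T$ actions. Let $\pi_0$ be a base policy, such as a noisy behavioral clone, with $\pi_{\rm e}(\cdot\mid h)\le A\,\pi_0(\cdot\mid h)$ for the expert $\pi_{\rm e}$. With equal probabilities, $Q$ appends an action drawn from $\pi_0$ or deletes the last action. It stays put if the length would leave $\{0,\dots,T\}$.

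Let $r(h)$ be the likelihood ratio of the history $h$ under $\pi_{\rm e}$ and $\pi_0$. Assume that, for some function $c$ of the initial state,
$$r(h)\le e^{V^\star(h)-c(s_0)},\qquad \mathbb E_{\pi_0}\big[e^{V^\star(h_t)-c(s_0)}\big]\le K\quad(0\le t\le T).$$
Here the walk takes place in the simulator, and the executed plan has at most $T$ actions.

**Proposition 6.1.** *Assumptions 4.1 and 4.2 hold with $\varepsilon=0$, and with $C=AK$ in (a), $C=3dK$ in (b), and $C=4AK$ in (c).*

**Relation to the original definition.** In (a), let $\mathcal U$ be the set of states the expert can visit, and discard states not connected to it. Measure distance by the number of moves between neighbors. The function of Luo, Xu and Ma is
$$V^\circ(s)=V^{\pi_{\rm e}}(\Pi_{\mathcal U}s)-\lambda\operatorname{dist}(s,\mathcal U)\pm\delta_V,$$
where $\Pi_{\mathcal U}s$ is a nearest point of $\mathcal U$ and $V^{\pi_{\rm e}}\in[-T,0]$.

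Suppose $\lambda\ge T\log(2A)$ and $\delta_V\le T$, and take $V^\star=V^\circ/T$. Then $e^{V^\star}\ge e^{-2}$ on $\mathcal U$. At most $|\mathcal U|A^j$ states lie at distance $j$, so $\sum_s e^{V^\star(s)}\le2e|\mathcal U|$. Hence (6.1) holds with $K=2e^3|\mathcal U|\max\rho$. This is a constant when the expert's visits are roughly uniform on $\mathcal U$.

**Lower bounds.** We now allow any algorithm that calls the simulator at states it has seen. It succeeds if the transitions it has observed contain a path from the test start to a goal. Probabilities are taken over a random instance.

**Theorem 6.2 (Optimality).**

1. *Let $C\ge4$, $T\ge2$ and $L\ge1$, and fix any finite training budget. There are instances with $V^\star=0$ and $\varepsilon=0$ satisfying Assumptions 4.1 and 4.2 on which every algorithm using at most $L$ expected test-time draws from each start fails with probability at least*
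$$\frac14\min\Big\{1,\frac{CT^2}{2048L}\Big\}.$$
2. *Let $n,q\ge2$, $1\le D\le n$ and $T=\lceil\log_2(2q)\rceil$. There are linear instances with $C\le17$, $\varepsilon=0$ and $B^2=D(T\log T)^2$ on which every algorithm with $n$ demonstrations and $q$ simulator calls fails with probability at least $B^2/(8n(T\log T)^2)$.*

Thus the test-time cost of the learned policy is, in the worst case, within a constant of the best achievable when $V^\star$ is given.

**Theorem 6.3 (Neither assumption can be dropped).** *Let $T$ be even and $n,q\ge1$. In each setting below, there are deterministic instances on which every algorithm with $n$ action-labeled demonstrations and $q$ simulator calls succeeds with probability at most $3q\,2^{-T/2}$.*

1. *There are three actions, every move is reversible, the expert is optimal, and a known class of $2^{T/2}$ functions contains the optimal value function.*
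2. *There are two actions, and $V^\star=0$ satisfies (6.1) with $K=4$, but moves are irreversible.*

## 7 Conclusion

With reversible proposals, negative sampling can learn a self-correctable policy whenever a linear or finite class contains a coarse conservative function. The negative samples come from the policy's own rollouts, started where its failure probability falls along a demonstration.

The result does not subsume the theorem of Luo, Xu and Ma. Given a uniformly accurate value function, their policy tolerates model error and takes $O(T)$ steps. We require an exact simulator that can start at demonstrated states, and under our weaker assumption on the value function, quadratic search time is unavoidable. We have not run experiments. Removing the resets and allowing a learned dynamics model remain open.

## A Missing Proofs in Section 4

Fix a bounded $V$, and write $u=u_V$, $W=V^\star-V$ and $\theta=L/(L+1)$. Let $P$ be the Markov kernel given by steps 2 and 3 of Algorithm 1. The last state of a rollout has kernel
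$$G=(1-\theta)\sum_{j\ge0}\theta^jP^j.$$
In this notation $\Delta=W-GW$. Define
$$z=G(e^W),\qquad \nu(ds)=z(s)\,e^{V(s)}m(ds).$$

**Lemma A.1.** *We have*
$$\iint\big(u(s)-u(s')\big)^2\,\nu(ds)P(s,ds')\le\frac3L.$$

*Proof.* The measure $e^{V(s)}m(ds)P(s,ds')$ is the sum of $\min\{e^{V(s)},e^{V(s')}\}m(ds)Q(s,ds')$ and a measure on the diagonal. It is therefore symmetric. Hence $P$ and $G$ are reversible with respect to $e^Vm$. For every measurable set $Y$,
$$\nu(Y)=\int_Y G(e^W)\,e^Vdm=\int G(s,Y)\,e^{V^\star(s)}m(ds).$$
Thus $\nu=(e^{V^\star}m)G$, and $\nu(\mathcal S)\le1$ by (4.1). Since $\theta GP=G-(1-\theta)\mathrm{Id}\le G$, we also have
$$\nu P\le(1+1/L)\,\nu. \tag{A.1}$$

On $\mathcal G$ we have $u=0$. Elsewhere $u=1-\theta+\theta Pu$, so $u-Pu=(1-\theta)(1-Pu)$. Since $0\le u\le1$, it follows that $u(u-Pu)\le1/(L+1)$ everywhere. Expanding the square and using (A.1), the integral in the lemma equals
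$$\Big(\int u^2\,d(\nu P)-\int u^2\,d\nu\Big)+2\int u(u-Pu)\,d\nu\le\frac1L+\frac2{L+1}\le\frac3L.\qquad\blacksquare$$

*Proof of Lemma 4.5.* Jensen's inequality gives $e^{GW}\le z$. Therefore, at every state,
$$e^{V^\star}e^{-\Delta}=e^Ve^{GW}\le e^Vz. \tag{A.2}$$
For a pair $(s,s')$, let $b$ be the endpoint selected as in the lemma. The minimum in (4.1) is at most $e^{V^\star(b)}$. Together with (A.2), this gives
$$
\begin{aligned}
\iint(u(s)-u(s'))^2e^{-\Delta(b)}\,dF
&\le C\iint(u(s)-u(s'))^2e^{V(b)}z(b)\,m(ds)Q(s,ds')\\
&\le2C\iint_{V(s)\le V(s')}(u(s)-u(s'))^2\,\nu(ds)Q(s,ds').
\end{aligned}
$$
The second line exchanges $s$ and $s'$ on the region $V(s)>V(s')$, using Assumption 4.1.

Proposals with $V(s)\le V(s')$ are always accepted, so $Q(s,ds')\le P(s,ds')$ on the remaining region. By Lemma A.1, the last line is at most $6C/L$. Multiplying by $T$ proves the lemma. $\blacksquare$

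*Proof of Theorem 4.4.* Put $\kappa=6CT^2/L$ and $\delta=T/\sqrt J$. Fix a round and condition on the earlier rounds. Then $V=V_i$ is fixed and the demonstration is fresh. Write $f=\operatorname{fail}(V)$ and $u_t=u(s_t)$.

Let $I$ indicate that an update occurs. Let $X=W(x)-W(\tilde x)$ when it does, and $X=0$ otherwise. Since $|X|\le2R$ and $R\ge1$,
$$I-X/2\in[1-R,\,1+R]. \tag{A.3}$$

*Step 1: a round with exact probabilities.* Let $I^\circ$ and $X^\circ$ be the same quantities when the algorithm uses $u_t$ in place of $\hat u_t$. Given the demonstration, let $p_t$ be the probability of selecting step $t$. An update occurs exactly when $\xi<u_0$, so
$$\sum_tp_t=u_0^2,\qquad \mathbb E I^\circ=f.$$
Selecting $t$ requires $u_{t+1}\le\xi<\min\{u_t,u_0\}$. The density of $\xi$ on this interval is at most $2u_0$. Hence
$$p_t\le2u_0|u_t-u_{t+1}|.$$

Given the demonstration, the mean of $I^\circ-X^\circ/2$ is $\sum_tp_t(1-\Delta(b_t)/2)$. On $\mathcal E$, we bound this using $1-y\le e^{-y}$. Outside $\mathcal E$, we use (A.3). Cauchy–Schwarz and Lemma 4.5 then give
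$$
\begin{aligned}
\mathbb E\Big[I^\circ-\frac{X^\circ}2\Big]
&\le2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t<\tau}u_0|u_t-u_{t+1}|e^{-\Delta(b_t)/2}\Big]+2R\varepsilon\\
&\le2\sqrt{Tf}\sqrt{6CT/L}+2R\varepsilon\\
&\le f/4+4\kappa+2R\varepsilon.
\end{aligned}
$$

*Step 2: estimation error.* Couple the actual and exact rounds through the same demonstration and the same $\xi$. Give them the same negative sample if they select the same step. They can differ only if $\xi$ lies between $\hat u_t$ and $u_t$ for some $t<\tau$.

The threshold is independent of the estimates and has density at most 2. Also, $\mathbb E|\hat u_t-u_t|\le1/(2\sqrt J)$. The rounds therefore differ with probability at most $\delta$. By (A.3),
$$\mathbb EI\ge f-\delta,\qquad \mathbb E[I-X/2]\le f/4+4\kappa+2R(\varepsilon+\delta). \tag{A.4}$$

*Step 3: summing over rounds.* Let $M=\sum_iI_i$ and $\bar f=\frac1n\sum_i\mathbb E\operatorname{fail}(V_i)=\mathbb E\operatorname{fail}(\widehat V)$. By (4.2), $\sum_iX_i\le\Gamma+M/2$ on every run. Together with (A.4), this yields
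$$\frac34n(\bar f-\delta)-\frac\Gamma2\le\mathbb E\sum_i\Big(I_i-\frac{X_i}2\Big)\le n\Big(\frac{\bar f}4+4\kappa+2R(\varepsilon+\delta)\Big).$$
Rearranging gives
$$\bar f\le8\kappa+\Gamma/n+4R\varepsilon+(4R+\tfrac32)\delta,$$
and $4R+\frac32\le6R$. Finally, each round uses at most $TJ+1$ rollouts, each with $L$ expected draws. $\blacksquare$

## B Missing Proofs in Section 6

*Proof of Proposition 6.1.*

(a) Let $m$ be counting measure divided by $\sum_se^{V^\star(s)}$. The neighbor relation is symmetric, so Assumption 4.1 holds. Each move from $s$ to $s'$ accounts for a visit to each endpoint. Thus $F(s,s')\le\min\{\rho(s),\rho(s')\}$. Condition (6.1) and $Q(s,s')=1/A$ give (4.1) with $C=AK$.

(b) The measure $ds\,Q(s,ds')$ is symmetric on $\Omega\times\Omega$. Each move of a perturbed demonstration stays within $2\sigma$ of a waypoint, so it is feasible. It changes one coordinate by at most $3\sigma$.

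Condition on the original demonstration and the state before the move. The new coordinate has density at most $1/(2\sigma)$, while the corresponding proposal density is $1/(6\sigma d)$. Summing over moves gives
$$F(ds,ds')\le3d\,\rho(s)\,ds\,Q(s,ds').$$
The same argument applies backward in time, conditioning on the state after the move. By symmetry, the bound also holds with $\rho(s')$ in place of $\rho(s)$. Take $m$ to be Lebesgue measure on $\Omega$ divided by $\int_\Omega e^{V^\star}$, and apply (6.1).

(c) Let $\mathbb P_t$ be the law of a history of length $t$ under $\pi_0$, and set
$$m=\frac{e^{-c(s_0)}}{K(T+1)}\sum_{t=0}^T\mathbb P_t.$$
Then $\int e^{V^\star}dm\le1$. If $h'$ extends $h$ by an action $a$, both directions of this edge have $mQ$-measure
$$\frac{e^{-c(s_0)}}{2K(T+1)}\,\mathbb P_t(dh)\,\pi_0(da\mid h).$$
This proves Assumption 4.1. The density of $F$ with respect to this measure is
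$$\frac{2K(T+1)}T\,r(h')e^{c(s_0)}\le4K\min\{Ae^{V^\star(h)},e^{V^\star(h')}\},$$
where we used $r(h')\le A\,r(h)$. Since $A\ge1$, (4.1) follows. $\blacksquare$

The first lower bound uses the following fact.

**Lemma B.1.** *Put independent uniform signs on the edges of a rooted tree with at most $k$ edges. Let $S_v$ be the sum of the signs from the root to $v$. Then $\mathbb E\max_v|S_v|\le2\sqrt{2k}$.*

*Proof.* Let $Z_v$ be the same sum with standard Gaussian weights. Conditioning on the signs of the weights and applying Jensen's inequality gives
$$\mathbb E\max_vS_v\le\sqrt{\pi/2}\;\mathbb E\max_vZ_v.$$
Let $t_v\le2k$ be the time at which a depth-first tour first visits $v$. Then $\mathbb E(Z_v-Z_w)^2=\operatorname{dist}(v,w)\le|t_v-t_w|$.

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, one with uniformly smaller increment variances has no larger expected maximum (Vershynin, 2018, Theorem 7.2.11). Comparing with Brownian motion on $[0,2k]$ gives $\mathbb E\max_vZ_v\le\sqrt{4k/\pi}$. Apply the resulting bound to both $S$ and $-S$. $\blacksquare$

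*Proof of Theorem 6.2.*

*Part 1.* Put $\beta=\min\{1,CT^2/(2048L)\}$ and $p=4\beta/C\le1$. Arrange $2T$ levels in a cycle, with $N$ states on each level. Hide the levels by giving these states uniformly random distinct names. Level $T$ consists of goals. With probability $p$, a proposal moves to a uniform state on a uniformly chosen adjacent level. Otherwise it stays put.

With probability $\beta$, the start is uniform on level 0, and the expert passes through independent uniform states on levels $1,\dots,T$. Otherwise the start is an additional isolated goal state. Let $m$ be the uniform probability measure on the $2TN$ level states. On each pair used by the expert,
$$F(s,s')=\frac\beta{TN^2}=C\,\frac p{4TN^2}=C\,m(s)Q(s,s').$$
Thus (4.1) holds with $V^\star=0$.

Condition on a test start at level 0, and put $k=T^2/128$. Success requires one of three events.

- *More than $k$ test-time draws result in a move.* The expected number of moves is at most $pL\le k/4$, so this has probability at most $1/4$.
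- *The start, or the result of one of the first $\lfloor k\rfloor$ moves, has been seen before.* The training budget is finite, so this has probability at most $1/4$ for large $N$.
- *Neither event occurs, and the tree of moves grown from the start reaches level $T$.*

For the last event, attach an independent sign to each move in this tree, indicating its change of level. Consider the run in which every such move returns a fresh name that is declared not to be a goal, and stop it after $\lfloor k\rfloor$ moves. Its tree is independent of the signs. It can be coupled to agree with the actual run until a repeated state appears or the tree reaches a goal. Reaching level $T$ requires $\max_v|S_v|\ge T$. By Lemma B.1 and Markov's inequality, this has probability at most $2\sqrt{2k}/T=1/4$.

The overall failure probability is therefore at least $\beta/4$.

*Part 2.* Take $D$ complete binary trees of depth $T$, with moves to both children and to the parent. Use the proposal kernel of (a). Each root is the start with probability $1/n$, and the remaining probability goes to an isolated goal. Tree $i$ has one goal, at an independent uniform address $x_i\in\{\pm1\}^T$. The expert goes directly to it.

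At address $y\in\{\pm1\}^t$ in tree $i$, padded with zeros, let
$$\phi=\Big(\frac{e_i\otimes y}{\sqrt{2T}},\ \frac t{\sqrt2\,T}\Big),\qquad V^\star=-\frac{\log T}2\big(t-\langle y,x_i\rangle\big).$$
Then $\|\phi\|\le1$, and $V^\star$ is linear with squared norm $(D+1)(T\log T)^2/2\le B^2$. Each coordinate on which $y$ disagrees with $x_i$ multiplies $e^{V^\star}$ by $1/T$. So the sum of $e^{V^\star}$ over depth $t$ of one tree is $(1+1/T)^t\le e$.

Give each tree state $m$-mass $1/(ne(T+1))$. Since $F=1/(nT)$ on each expert edge, (4.1) holds with $C=3e(T+1)/T\le17$.

With probability $(D/n)(1-1/n)^n\ge D/(4n)$, the test start is the root of a tree absent from the demonstrations. Its goal is then a uniform leaf, which $q$ calls find with probability at most $q2^{-T}\le1/2$. The failure probability is at least $D/(8n)$. $\blacksquare$

*Proof of Theorem 6.3.*

*Part 1.* Put $h=T/2$. Take $N$ complete binary trees of depth $2h$, with moves to both children and to the parent. The start is a uniform root. Draw independent uniform strings $x_1,\dots,x_N,y\in\{0,1\}^h$. The goals in tree $i$ are the leaf $x_i0^h$ and all leaves $xy$ with $x\ne x_i$. A state displays its tree and its address. It is also *marked* if its address begins with $x_i$.

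The expert goes directly to $x_i0^h$, which is optimal. At depth $t\le h$, the optimal value is $-(2h-t)$. At greater depth, it is minus the distance to the unique goal sharing the first $h$ bits of the address. The optimal value is therefore determined by the displayed state and $y$. It belongs to a known class of size $2^h$.

Except with probability $n/N$, the test tree $i$ is absent from the demonstrations. They are then independent of $(x_i,y)$. Consider the run in which all states of tree $i$ are reported as unmarked and all unmarked leaves are reported as non-goals. This run is independent of $(x_i,y)$ and never succeeds.

The actual run agrees with it until it visits a marked state of tree $i$ or an unmarked leaf ending in $y$. By a union bound, this happens with probability at most $2q2^{-h}$. Take $N\ge n2^h$.

*Part 2.* Each level $t\in\{0,\dots,T\}$ has $N$ good states and $N$ bad states, with uniformly random names within the level. At the $i$-th good state of a level below $T$, one uniformly chosen action leads to the $i$-th good state of the next level. Every other action on these levels leads to an independently chosen uniform bad state of the next level. These choices are fixed in advance, and level $T$ is absorbing.

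The start is a uniform good state on level 0. The goals are the good states on level $T$. The expert has $\rho=1/(NT)$ on good states, so (6.1) holds for $V^\star=0$ with $K=2(T+1)/T\le4$.

Except with probability at most $(n+q^2)/N$, the test start is absent from the demonstrations and no two distinct queried transitions lead to the same bad state. Outside this event, the run can be coupled to a search of a complete binary tree with fresh names and one uniformly placed goal leaf. That search succeeds with probability at most $q2^{-T}$. Taking $N$ large completes the proof. $\blacksquare$
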